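# Two moments give the Gaussian threshold for variable selection on bounded designs with a sparse eigenvalue condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of the signs of a $q$-sparse regression vector from $n$ observations on $p\ge n$ fixed predictors. The errors are independent and centred, with a known bound on their variances. They may be skewed, heavy-tailed and differently distributed. The design has bounded entries, its smallest $2q$-sparse eigenvalue is bounded away from zero, and $q\log p\,\log^2 n=o(n)$.

On every such design, and for every parameter set, we prove that Gaussian errors are asymptotically least favourable. The minimax probability of wrong selection under two moments is at most $3/\eta$ times its Gaussian counterpart at $1+\eta$ times the noise level, plus $\exp(-c\eta^6n/q)$. Consequently, the minimal signal strength for selection is the same in the two problems, including the leading constant. No irrepresentable condition or upper eigenvalue bound is needed. The sparsity range and the exponent of the remainder are optimal up to logarithmic factors.

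Least squares after this selection has small bias, and its truncated version attains the oracle mean squared error bound up to a small remainder. It is asymptotically normal for i.i.d. errors. The selector comes from a minimax argument and is not claimed to run in polynomial time.

**Keywords:** Variable selection; Heavy tails; Sharp threshold; SSLS; Oracle property.

## 1 Introduction

Data sets with far more predictors than observations are routine in finance and genomics, and their errors are seldom Gaussian. Asset returns, for instance, are skewed, heavy-tailed and unequal in variance. One would like to know how much stronger the signal must be before the relevant predictors can be identified from such data.

We work with the model
$$y=X\beta+\epsilon, \tag{1}$$
where $X$ is a fixed $n\times p$ matrix, $\beta$ has at most $q$ nonzero entries, and the errors are independent with mean $0$ and variance at most $\sigma^2$.

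Penalized least squares gives the standard selectors. The lasso needs an irrepresentable condition (Zhao and Yu, 2006), which SCAD (Fan and Li, 2001) and the adaptive elastic net (Zou and Zhang, 2009) can avoid. Yang and Yang (2014) proposed SSLS (Separate Selection from Least Squares), which selects by the adaptive elastic net and then refits by least squares; see also Belloni and Chernozhukov (2013). Their aim was an exponentially small selection error, with exponentially many predictors, under only two error moments. Their proof uses Bernstein's inequality, which needs exponential moments. Section 5 shows that under their design conditions no selector has this property. What two moments do permit is the subject of this paper.

Robust methods give a partial answer. Catoni (2012) attained the Gaussian constant for estimating one mean. Sun, Zhou and Fan (2020) obtained Gaussian rates for penalized Huber regression. Selection with heavy-tailed errors and random designs was treated by Loh (2017), Ndaoud and Tsybakov (2020), and Pan, Sun and Zhou (2021). These selection results are sufficient conditions with unspecified constants. The strong oracle properties of Loh and of Pan, Sun and Zhou also require $n\gtrsim q^2$.

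Exact constants are known in special models, such as the Gaussian sequence model (Butucea et al., 2018). There, Pareto errors destroy the phase transition for thresholding (Gao and Stoev, 2020). In other problems the Gaussian threshold survives under a variance bound: see Lapidoth (1996) for random Gaussian codebooks, and Ding, Hopkins and Steurer (2020) for spiked matrices. For a general correlated design, however, even the Gaussian selection threshold has no known formula. There is no explicit constant for a robust method to match.

We therefore compare the two minimax problems directly, on the same design and the same parameter set. For bounded designs with a sparse eigenvalue condition, we show that their thresholds agree up to nearly linear sparsity. To our knowledge, no such comparison was available for general correlated designs.

Section 2 states the conditions, the comparison theorem and its consequences. Section 3 treats SSLS, and Section 4 describes the procedure. Section 5 gives examples that delimit the result. Proofs are in the Appendix.

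## 2 Model Selection Oracle Property

Throughout, $p\ge n\ge2$, $1\le q\le p$, and $\|\cdot\|$ is the Euclidean norm. Let $\Theta$ be any nonempty set of $q$-sparse vectors. A *selector* $\hat\alpha$ is a possibly randomized function of $y$ whose values are sign vectors with at most $q$ nonzero entries. It may depend on $X$, $\Theta$ and $\sigma$.

Let $\mathcal F(\sigma)$ consist of all laws of $\epsilon$ with independent centred entries of variance at most $\sigma^2$. Define
$$\delta_2(\sigma)=\inf_{\hat\alpha}\ \sup_{\beta\in\Theta}\ \sup_{F\in\mathcal F(\sigma)}P_{\beta,F}\big(\hat\alpha\ne\operatorname{sign}\beta\big).$$
Let $\delta_G(\sigma)$ be the same quantity when $F$ is known to be $N(0,\sigma^2I_n)$. The minimax error over the i.i.d. members of $\mathcal F(\sigma)$ lies between the two.

We impose two conditions on the design.

**(C.1)** $|x_{ij}|\le K$ for all $i,j$.

**(C.2)** $\|Xu\|^2\ge\kappa n\|u\|^2$ for all $2q$-sparse $u$, where $\kappa>0$.

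Condition (C.2) follows from the usual restricted eigenvalue condition when that condition holds for all supports of size $q$. It allows a strong common factor among the predictors. Unless stated otherwise, $K$ and $\kappa$ may depend on $n$. They enter the main theorem through
$$h=\frac{2qK^2}{\kappa n}. \tag{2}$$

### 2.1 Comparison with Gaussian Errors

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Assume (C.1) and (C.2), let $0<\eta\le1$, and suppose that*
$$h\log p\,\log^2n\le c\,\eta^8. \tag{3}$$
*Then, for every set $\Theta$ of $q$-sparse vectors and every $\sigma>0$,*
$$\delta_G(\sigma)\ \le\ \delta_2(\sigma)\ \le\ \frac3\eta\,\delta_G\big((1+\eta)\sigma\big)+\exp\Big(-\frac{c\,\eta^6}{h}\Big). \tag{4}$$
*The same holds for recovery of the support in place of the signs.*

The factor $3/\eta$ does not depend on the number of candidate models. The bound is therefore useful both near the threshold and when the error is exponentially small. Any Gaussian selection guarantee on such a design yields a two-moment guarantee, whatever procedure it was proved for.

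The proof gradually replaces a Gaussian observation of $X\beta$ by the actual responses, revealed in random order. The information lost and the information gained are governed by the same differences between posterior means. These differences are combinations of at most $2q$ columns, and the rows not yet revealed preserve the norms of all such combinations at once.

A heavy-tailed response is as informative as a Gaussian one only about small shifts of its mean. A screening step on a small fraction of the rows ensures that small shifts account for almost all of each difference.

### 2.2 Threshold and Rate of Convergence

In this part the parameter set is
$$\Theta(b)=\{\beta:\ \|\beta\|_0\le q,\ |\beta_j|\ge b\text{ whenever }\beta_j\ne0\}.$$
Let $b_2(\delta)$ be the infimum of those $b$ for which $\delta_2(\sigma)\le\delta$. Define $b_G(\delta)$ in the same way from $\delta_G(\sigma)$.

**Corollary 1.** *Let a sequence of designs satisfy (C.1) and (C.2) with fixed $K$ and $\kappa$, and let $q\log p\,\log^2n=o(n)$. Then, for all fixed $\delta,\delta'\in(0,1)$,*
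$$b_2(\delta)/b_G(\delta')\to1.$$

Thus every such sequence of designs has a sharp selection threshold, and heavy tails do not move it. For nearly orthogonal designs the threshold is explicit.

**Corollary 2.** *In the setting of Corollary 1, suppose that $\log q=o(\log p)$ and that $\|Xu\|^2/(n\|u\|^2)\to1$ uniformly over nonzero $2q$-sparse $u$. Then, for fixed $\delta\in(0,1)$,*
$$b_2(\delta)=(1+o(1))\,\sigma\sqrt{2\log p/n}.$$

For stronger signals the error decays exponentially.

**Corollary 3.** *Assume (C.1), (C.2), $h\log p\,\log^2n\le c$ and $\kappa nb^2\ge64\sigma^2\log(2p)$. Then, on $\Theta(b)$,*
$$\delta_2(\sigma)\le6\exp\Big(-\frac{\kappa nb^2}{64\sigma^2}\Big)+\exp\Big(-\frac ch\Big).$$

For example, fix $K$ and $\sigma$, and let $\log p\le n^{c_1}$, $q\le n^{c_2}$, $\kappa\ge n^{-c_3}$ and $b\ge n^{-c_4}$. If
$$c_1+c_3+\max(c_2,2c_4)<1,$$
then $\delta_2(\sigma)=o(e^{-n^{c_1}})$. This is the form of guarantee that Yang and Yang (2014) sought.

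## 3 SSLS

Let $S$ be the support of $\beta$ and $\hat S$ the support of a selector. The SSLS estimator $\hat\beta$ is the least squares fit on $\hat S$, which is unique by (C.2). The oracle estimator $\beta^\circ$ is the least squares fit on $S$.

**Theorem 2.** *Assume (C.1), (C.2) and $F\in\mathcal F(\sigma)$, and let the selector err with probability at most $\delta$.*

*(i) We have $P(\hat\beta\ne\beta^\circ)\le\delta$ and*
$$\|E\hat\beta-\beta\|^2\le\delta\,\kappa^{-1}\big(\|X\beta\|^2/n+\sigma^2\big).$$

*(ii) If $\Pi$ is the projection on the centred Euclidean ball of a fixed radius $M\ge\|\beta\|$, then*
$$E\|\Pi\hat\beta-\beta\|^2\le\sigma^2\operatorname{tr}\big[(X_S'X_S)^{-1}\big]+4M^2\delta.$$

*(iii) Suppose that $S\neq\emptyset$, $h\to0$, $\delta\to0$, and the errors are i.i.d. from a fixed law with variance $\sigma^2$. Then, for any deterministic unit vectors $a$,*
$$a'(X_S'X_S)^{1/2}(\hat\beta-\beta)_S\to_d N(0,\sigma^2).$$

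Under Corollary 3, with polynomially bounded $\|\beta\|$, $M$ and $1/\kappa$, the bias and the excess mean squared error are exponentially small in the example above. Under Corollary 1, the oracle distribution is reached as soon as $b$ exceeds the Gaussian threshold by a fixed factor greater than one.

## 4 Computations

The procedure behind Theorem 1 is as follows. Rescale so that $\sigma=1$, and put $\omega=\eta/100$.

**Algorithm 1** (SSLS under two moments)

1. Round each $y_i$ at random to one of its two neighbours in $\omega\mathbb Z$, preserving its mean. Call the result $Y$.
2. Put each row in a screening set $B$ independently with probability $\omega$.
3. Let $\Theta'\subset\Theta$ consist of the vectors that pass tests (T1) and (T2) of the Appendix on the rows in $B$.
4. Apply to the remaining entries of $Y$ a minimax selector for $\Theta'\times\mathcal F(1)$.
5. Fit least squares on the selected variables, using all the original responses.

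If $B$ is not $\omega$-regular in the sense of the Appendix, or if $\Theta'$ is empty, the algorithm selects no variable.

Step 4 is a linear program with countably many variables. We prove that it has a solution, but we give no efficient way to find one. Theorem 1 determines what is statistically possible. Whether the same comparison holds among polynomial-time selectors is left open.

## 5 Examples

We take $\sigma=1$. The first two examples use i.i.d. errors.

### 5.1 Unbounded Entries

Let $X=\sqrt n\,I_n$, $b=(1-1/n)^{-1/2}$ and $\Theta=\{0,be_1,\dots,be_n\}$. This design has normalized columns and restricted eigenvalue $1$. Thresholding gives $\delta_G\le ne^{-n/8}$.

Now take $\epsilon_i=\sqrt n\,b(Z_i-1/n)$, where the $Z_i$ are Bernoulli$(1/n)$. These errors have variance $1$. The likelihood ratio of the uniform mixture over the $be_j$ to the law under $\beta=0$ must be computed with care, because the mixture also charges outcomes that are impossible under $\beta=0$. On the outcomes possible under $\beta=0$, it equals $(1-1/n)\sum_iZ_i$. The sum of the two testing errors is therefore at least
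$$(1-1/n)\,P\Big(\sum_iZ_i\ge1\Big)\ge\tfrac12(1-e^{-1}).$$
Hence $\delta_2\ge1/7$ for every $n\ge2$.

A fixed error law does not restore an exponential rate. For a standardized Student law with more than two degrees of freedom, testing $0$ against $be_1$ gives error at least $P(\epsilon_1>\sqrt n\,b/2)$. This decays only polynomially. So (C.1) cannot be replaced by normalization of the columns.

### 5.2 The Remainder Term

Let $n=p$ and $q\ge2$ be powers of two, and let $X$ be the Walsh–Hadamard matrix. Then $K=\kappa=1$. Choose $q$ columns that form a group under entrywise multiplication. Their sum equals $q$ on $n/q$ rows and $0$ on the others. Let $\Theta$ consist of $0$ and the indicator vector of these columns. Then $\delta_G\le e^{-nq/8}$.

Take $\epsilon_i=q(Z_i-q^{-2})$, where the $Z_i$ are Bernoulli$(q^{-2})$. Under either parameter, those $n/q$ responses all equal $q(1-q^{-2})$ with probability at least $q^{-2n/q}$. The other responses have the same law under both. Therefore
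$$\delta_2\ge\tfrac12\exp\big(-(2n/q)\log q\big).$$
For fixed $\eta$, the exponent of the remainder in (4) is thus optimal up to a factor of order $\log q$.

### 5.3 The Sparsity Range

Under (C.1) and (C.2), the sums of $q$ distinct columns are $\sqrt{\kappa n}$-separated and lie in a ball of radius $qK\sqrt n$. Comparing volumes gives
$$q\log(p/q)\le n\log\big(1+2qK/\sqrt\kappa\big).$$
For fixed $K,\kappa$ and $p\ge n^2$, such designs therefore exist only if $q\log p=O(n\log n)$. For fixed $\eta$, condition (3) reaches this limit up to a factor of order $\log^3n$.

## Appendix

Take $\sigma=1$. Until the end of the proof of Theorem 1, assume (3) and set
$$\omega=\eta/100,\qquad \tau=\omega^{3/2},\qquad t=\omega^6/(200h).$$
The letter $C$ denotes absolute constants that do not depend on $c$. We take $c$ small enough that (3) gives $h\le\omega^2$ and $e^{t/2}\ge6n$. Logarithms are natural.

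Let $V=\{Xu:\|u\|_0\le2q\}$. For $v=Xu$ with $\|u\|_0\le 2q$, conditions (C.1) and (C.2) give
$$\|v\|_\infty\le K\|u\|_1\le\sqrt h\,\|v\|. \tag{5}$$

The first two lemmas use Maurey's sampling argument and a decomposition into level sets. These devices come from work on subsampled Fourier matrices (Rudelson and Vershynin, 2008; Bourgain, 2014; Haviv and Regev, 2017). Put
$$a_k=\sqrt h\,(1+\omega)^{-k},\qquad d_k=a_k^2-a_{k+1}^2.$$
Let $k_*$ be the least $k\ge1$ with $a_k^2\le\omega^2/n$. Since $h\le\omega^2$, we have $k_*\le2\omega^{-1}\log n$.

**Lemma 1.** *There are sets $\mathcal P_k=-\mathcal P_k\subset\{-1,0,1\}^n$, $1\le k\le k_*$, with two properties. First, the numbers $z_k=t+\log(k_*|\mathcal P_k|)$ satisfy*
$$\sum_{k\le k_*}d_kz_k\le\omega^6/100. \tag{6}$$
*Second, every unit vector $v\in V$ has patterns $\zeta^k\in\mathcal P_k$, with supports $R_k$, such that $\zeta_i^kv_i\ge a_k$ for $i\in R_k$ and*
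$$\frac{v_i^2}{(1+\omega)^4}-a_{l+1}^2\ \le\ \sum_{k=1}^{l}d_k1\{i\in R_k\}\ \le\ v_i^2 \tag{7}$$
*for all $i$ and all $0\le l\le k_*$.*

**Proof.** By (5), $v$ is the mean of a random vector with values in $\{0\}\cup\{\pm\sqrt h\,X_j/K:j\le p\}$. The entries of this vector are bounded by $\sqrt h$. Apply Hoeffding's inequality and a union bound over the $n$ entries. Some average $\bar v$ of
$$m_k=\big\lceil8h\log(4n)/(\omega^2a_k^2)\big\rceil$$
such vectors then satisfies $\|v-\bar v\|_\infty\le\omega a_k/2$. Set
$$\zeta_i^k=\operatorname{sign}(\bar v_i)\,1\{|\bar v_i|\ge(1+\omega/2)a_k\}.$$
Let $\mathcal P_k$ consist of the patterns obtained from all possible averages. It is symmetric and has at most $(2p+1)^{m_k}$ elements.

If $i\in R_k$, then $\zeta_i^kv_i\ge a_k$. Telescoping gives the upper bound in (7). Conversely, $|v_i|\ge a_{k-1}$ implies $i\in R_k$. For $v_i\ne0$, let $j\ge0$ be least with $a_j\le|v_i|$. Since $|v_i|\le a_0$, we have $a_{j+1}\ge|v_i|/(1+\omega)^2$. The sum in (7) is at least $a_{j+1}^2-a_{l+1}^2$, which gives the lower bound.

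Finally, $z_k\le t+Ch\log p\log n/(\omega^2a_k^2)$ and $d_k\le2\omega a_k^2$. Hence
$$\sum_kd_kz_k\le th+C\omega^{-2}h\log p\,\log^2n,$$
and (6) follows from (3). ∎

Call a set $J$ of rows *$\rho$-regular* if
$$|R\cap J|\ge(1-\omega)\rho|R|-z_k/\omega$$
for every $k\le k_*$ and every support $R$ of a pattern in $\mathcal P_k$.

**Lemma 2.** *A set that contains each row independently with probability $\rho$ is $\rho$-regular with probability at least $1-e^{-t}$. If $J$ is $\rho$-regular and $\rho\ge\omega/2$, then*
$$\|v_J\|^2\ge(1-7\omega)\rho\|v\|^2\qquad\text{for all }v\in V.$$

**Proof.** We have $Ee^{-\omega|R\cap J|}\le e^{-\omega(1-\omega)\rho|R|}$. Each defining inequality therefore fails with probability at most $e^{-z_k}$. These probabilities sum to at most $e^{-t}$.

For a unit vector $v\in V$, (7) gives $\sum_kd_k|R_k|\ge1-5\omega$. By (7) and (6),
$$\|v_J\|^2\ge\sum_kd_k|R_k\cap J|\ge(1-6\omega)\rho-\omega^5/100\ge(1-7\omega)\rho.\qquad∎$$

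We now define the screening tests, which use bounded scores as in Catoni (2012). Let $\psi(x)=\max(-1,\min(x,1))$. This function is odd and nondecreasing, and
$$e^{\psi(x)}\le1+x+x^2\qquad\text{for all real }x. \tag{8}$$

Fix an $\omega$-regular set $B$, and put $h'=2h/\omega$ and $\theta=\sqrt{t/h'}$. By Lemma 2 and (5), $\|v\|_\infty\le\sqrt{h'}\|v_B\|$ on $V$.

For $|T|\le q$, let $L_T$ be the span of the columns indexed by $T$. For each row $i$, the Riesz representation theorem gives $g=g^{T,i}\in\{v_B:v\in L_T\}$ such that
$$v_i=\sum_{j\in B}g_jv_j\quad(v\in L_T),\qquad \|g\|^2\le h'.$$
Since $g$ is itself the restriction of a vector in $V$, we also have $\|g\|_\infty\le\sqrt{h'}\|g\|\le h'$.

A candidate $\beta\in\Theta$, with support $T$ and residual $r=Y-X\beta$, is *accepted* if it passes both of the following tests.

**(T1)** For every $i\le n$, with $g=g^{T,i}$,
$$\Big|\sum_{j\in B}\psi(\theta g_jr_j)\Big|\le3t,\qquad \#\{j\in B:|\theta g_jr_j|>1\}\le5t.$$

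**(T2)** For every $k\le k_*$ and every $\zeta\in\mathcal P_k$ whose support $R$ satisfies $|R\cap B|\ge40z_k/\tau^2$,
$$\sum_{j\in R\cap B}\psi\Big(\frac\tau{10}\Big(\zeta_jr_j-\frac\tau2\Big)\Big)<0.$$

**Lemma 3.** *Let $B$ be $\omega$-regular.*

*(a) If $Y-X\beta$ has independent centred entries of variance at most $2$, then $\beta$ is accepted with probability at least $1-(3n+1)e^{-t}$.*

*(b) Accepted vectors $\beta,\tilde\beta$ with the same support satisfy $\|X\beta-X\tilde\beta\|_\infty\le\tau$.*

*(c) Let $\beta,\tilde\beta$ be any accepted vectors, and let $v\in V$ satisfy $\|v-X(\beta-\tilde\beta)\|_\infty\le2\tau$. Then $\|v\|^2\le n$ and*
$$\sum_iv_i^2\,1\{|v_i|>8\tau\}\le3\omega^2\|v\|^2. \tag{9}$$

**Proof.** (a) By (8), the sum in (T1) and its negative have exponential moments at most $e^{2\theta^2\|g\|^2}\le e^{2t}$. The count in (T1) is a sum of independent indicators with total mean at most $2t$, so its exponential moment is at most $e^{4t}$. By Markov's inequality, (T1) fails with probability at most $3ne^{-t}$.

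By (8), each term in (T2) has exponential moment at most
$$1-\frac{\tau^2}{20}+\frac{\tau^2}{100}\Big(2+\frac{\tau^2}4\Big)\le e^{-\tau^2/40}.$$
Each inequality in (T2) thus fails with probability at most $e^{-z_k}$. The total is at most $e^{-t}$.

(b) Let $v=X(\beta-\tilde\beta)=\tilde r-r$, and choose $i$ with $|v_i|=\|v\|_\infty$. With $g=g^{T,i}$,
$$\theta v_i=\sum_{j\in B}(\theta g_j\tilde r_j-\theta g_jr_j).$$
For all but at most $10t$ indices, the summand equals $\psi(\theta g_j\tilde r_j)-\psi(\theta g_jr_j)$. For each remaining index, the discrepancy is at most $\theta h'\|v\|_\infty$, because $x-\psi(x)$ is $1$-Lipschitz. Hence
$$\theta\|v\|_\infty\le6t+10th'\,\theta\|v\|_\infty.$$
As $th'=\omega^5/100$, we obtain $\|v\|_\infty\le12\sqrt{th'}\le\tau$.

(c) Assume $v\ne0$, and take the patterns of $v/\|v\|$ from Lemma 1. Let $l$ be the number of indices $1\le k\le k_*$ with $a_k\|v\|\ge3\tau$. For $k\le l$ and $j\in R_k$, we have $\zeta_j^k(\tilde r_j-r_j)\ge\tau$. Equivalently,
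$$\zeta_j^k\tilde r_j-\tau/2\ \ge\ -\big(-\zeta_j^kr_j-\tau/2\big).$$
Since $\psi$ is odd and nondecreasing, the sums in (T2) for $(\tilde\beta,\zeta^k)$ and $(\beta,-\zeta^k)$ cannot both be negative. Therefore $|R_k\cap B|<40z_k/\omega^3$. Regularity of $B$ gives $|R_k|\le50z_k/\omega^4$, and (6) yields
$$\sum_{k\le l}d_k|R_k|\le\omega^2/2.$$

By the choice of $l$, we have $a_{l+1}^2\le\omega^2/n+9\tau^2/\|v\|^2$. For $|v_i|>8\tau$, inequality (7) then gives
$$\sum_{k\le l}d_k1\{i\in R_k\}\ge\frac{v_i^2}{2\|v\|^2}-\frac{\omega^2}n.$$
Summing over these $i$ proves (9). In turn, (9) gives $(1-3\omega^2)\|v\|^2\le64\tau^2n$, so $\|v\|^2\le n$. ∎

The next lemma bounds the information in one response from below. Its first step is the integrated Hammersley–Chapman–Robbins inequality; see Nishiyama and Sason (2020).

**Lemma 4.** *Let $U$ take finitely many values $\alpha$ with probabilities $w_\alpha$. Suppose that, given $U=\alpha$, the discrete real variable $Z$ has mean $m_\alpha$ and variance at most $s^2$. Then, for every $\Lambda>0$,*
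$$I(U;Z)\ge\frac1{4s^2+\Lambda^2}\sum_{\alpha,\alpha'}w_\alpha w_{\alpha'}(m_\alpha-m_{\alpha'})^2\Big(1-\frac{|m_\alpha-m_{\alpha'}|}\Lambda\Big)_+.$$

**Proof.** Let $f_1\ll f_0$ be mass functions whose means differ by $\Delta$. Suppose their second moments about a common point are at most $M$. Put $f_x=(1-x)f_0+xf_1$. By Cauchy–Schwarz, $\sum(f_1-f_0)^2/f_x\ge\Delta^2/M$. Taylor's formula then gives
$$KL(f_1\|f_0)=\int_0^1(1-x)\sum\frac{(f_1-f_0)^2}{f_x}\,dx\ge\frac{\Delta^2}{2M}.$$

Partition the line into intervals of length $\Lambda$, and let $W$ be the interval containing $m_U$. Given $W$, apply the last bound to the law of $Z$ given $U$ and the law of $Z$ given $W$. We may take $M=s^2+\Lambda^2/4$. Since $W$ is a function of $U$,
$$I(U;Z)\ge I(U;Z\mid W)\ge\frac{E\operatorname{Var}(m_U\mid W)}{2M}\ge\frac1{4M}\sum w_\alpha w_{\alpha'}(m_\alpha-m_{\alpha'})^2.$$
The last sum runs over ordered pairs whose means lie in the same interval. Averaging over a uniform shift of the partition proves the lemma. ∎

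Fano's inequality would cost a factor $q\log p$ at the next step. We avoid this with reverse hypercontractivity, an idea used for coding converses by Liu, van Handel and Verdú (2020).

Let $N,N'$ be independent standard Gaussian vectors, and put $T_af(x)=Ef(ax+\sqrt{1-a^2}\,N')$ for $0<a<1$. The inequality of Borell (1982) states that, for bounded $f\ge0$,
$$E\log T_af(N)\ge(1-a^2)^{-1}\log E\big[f(N)^{1-a^2}\big].$$

**Lemma 5.** *Let $\beta$ have a finitely supported prior on $\Theta$. Put $U=\operatorname{sign}\beta$ and $G_\gamma=\sqrt\gamma\,X\beta+N$. If $\gamma s^2>1$ and $\delta_G(s)<1$, then*
$$H(U\mid G_\gamma)\le\frac{-\log(1-\delta_G(s))}{1-1/(\gamma s^2)}.$$

**Proof.** Take a selector with error at most $\delta<1$ at Gaussian noise level $s$. Let $\varphi_\alpha(y)$ be its probability of choosing $\alpha$. Put $a=1/(s\sqrt\gamma)$ and
$$Q_\alpha(G_\gamma)=E\Big[\varphi_\alpha\big(G_\gamma/\sqrt\gamma+s\sqrt{1-a^2}\,N'\big)\ \Big|\ G_\gamma\Big].$$
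This is a probability vector, so $H(U\mid G_\gamma)\le-E\log Q_U(G_\gamma)$.

Given $\beta$, we have $Q_U=T_af(N)$ with $f(x)=\varphi_U(X\beta+sx)$. Since $0\le f\le1$, we have $Ef^{1-a^2}\ge Ef\ge1-\delta$. Apply Borell's inequality and let $\delta\downarrow\delta_G(s)$. ∎

We use three further standard facts.

* **Bayes error.** If $w$ is the posterior law of $U$, the Bayes error is $E(1-\max_\alpha w_\alpha)$. It is at most the conditional entropy of $U$, and at most $E(1-\sum_\alpha w_\alpha^2)$.

* **Minimax theorem.** With finitely many actions and a dominated model, a minimax rule exists. Its risk is the supremum of the Bayes risks over finitely supported priors. This follows from Fan (1953), because the randomized rules form a weak-* compact convex set on which each risk is continuous and affine.

* **Derivative of entropy.** Let $\xi$ take finitely many values and determine $\beta$. Let $W$ be discrete, with $(\xi,W)$ independent of $N$. The identity of Guo, Shamai and Verdú (2005) is
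$$\partial_\gamma H(\xi\mid G_\gamma,W)=-\tfrac12E\|X\beta-E(X\beta\mid G_\gamma,W)\|^2.$$

Subtracting from the last identity its version with $(W,U)$ in place of $W$ gives
$$\partial_\gamma H(U\mid G_\gamma,W)=-\tfrac12ED,\qquad D=\tfrac12\sum_{\alpha,\alpha'}w_\alpha w_{\alpha'}\|m^\alpha-m^{\alpha'}\|^2. \tag{10}$$
Here $w_\alpha=P(U=\alpha\mid G_\gamma,W)$ and $m^\alpha=E(X\beta\mid U=\alpha,G_\gamma,W)$.

**Proof of Theorem 1.** The first inequality holds because the Gaussian law belongs to $\mathcal F(1)$. For the second, write $\delta=\delta_G(1+\eta)$. We may assume $\delta\le1/2$, since otherwise the bound exceeds one.

Use Algorithm 1. The rounded responses are independent, have mean vector $X\beta$, and have variances at most $1+\omega^2/4$. They take countably many values, so the model is dominated and no measurability question arises.

Fix an $\omega$-regular $B$ and a value of $Y_B$ for which the accepted set $\Theta'$ is nonempty. Take any finitely supported prior for $\xi=(\beta,F)$ on $\Theta'\times\mathcal F(1)$. We bound the Bayes error for $U=\operatorname{sign}\beta$ based on $Y_{B^c}$.

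*Step 1: interpolation.* Put $\lambda=1-23\omega$. For $0\le u\le1-\omega$, let $\gamma(u)=\lambda(1-\omega-u)$. Reveal each row of $B^c$ independently with probability $u$, and let $J\subset B^c$ be the set of rows not revealed.

Let $O_u$ consist of $J$, the revealed responses and $G_{\gamma(u)}$, whose Gaussian noise is independent of everything else. Set $H(u)=H(U\mid O_u)$.

The function $H$ is a polynomial in $u$ whose coefficients are conditional entropies depending on $\gamma(u)$. It is continuous, and continuously differentiable in the interior. Differentiating the revealing probabilities, as in the area theorem of coding theory (Méasson, Montanari and Urbanke, 2008), and using (10), we obtain
$$H'(u)=E\Big[\frac\lambda2D-\frac1{1-u}\sum_{i\in J}I_{O_u}(U;Y_i)\Big]. \tag{11}$$
Here $D$, $w_\alpha$, $m^\alpha$ and the mutual information $I_{O_u}$ are all computed under the posterior given $O_u$.

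*Step 2: the two terms in (11).* Consider values of $U$ with positive posterior probability. By Lemma 3(b), $\|X\beta-m^\alpha\|_\infty\le\tau$ for every prior atom with sign vector $\alpha$. Also, $m^\alpha$ lies in the span of the columns in the support of $\alpha$. Each difference $v=m^\alpha-m^{\alpha'}$ therefore belongs to $V$ and satisfies the hypothesis of Lemma 3(c). In particular, $D\le n$.

For $i\in J$, conditioning on $O_u$ does not change the law of $Y_i$ given $\xi$. So, given $O_u$ and $U=\alpha$, the response $Y_i$ has mean $m_i^\alpha$ and variance at most $1+\omega^2/4+\tau^2$.

Put $\rho=(1-\omega)(1-u)\ge\omega/2$, and suppose that $J$ is $\rho$-regular. By Lemma 2 and (9), each of the differences $v$ satisfies
$$\sum_{i\in J}v_i^2\Big(1-\frac{|v_i|}{\sqrt\omega}\Big)_+\ge(1-8\omega)\big(\|v_J\|^2-3\omega^2\|v\|^2\big)\ge(1-21\omega)\rho\|v\|^2.$$
Lemma 2 holds uniformly over $V$, so it does not matter that $v$ depends on $J$. Lemma 4 with $\Lambda=\sqrt\omega$ now gives
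$$\sum_{i\in J}I_{O_u}(U;Y_i)\ge\frac{(1-21\omega)\rho}{4(1+\omega)}\,2D\ge(1-u)\frac\lambda2D.$$

The integrand in (11) is thus nonpositive when $J$ is $\rho$-regular, and at most $n$ otherwise. It follows that
$$H(1-\omega)\le H(0)+n\,e(B),\qquad e(B)=\int_0^{1-\omega}P(J\text{ is not }\rho\text{-regular}\mid B)\,du.$$
The quantity $e(B)$ depends on neither $Y_B$ nor the prior.

*Step 3: the endpoints.* At $u=1-\omega$ the Gaussian observation is pure noise. Hence $H(U\mid Y_{B^c})\le H(1-\omega)$.

At $u=0$ no response is revealed, and
$$\gamma(0)(1+\eta)^2\ge(1-\eta/4)(1+\eta)^2\ge1+\eta.$$
Lemma 5 gives $H(0)\le-2\eta^{-1}\log(1-\delta)\le3\delta/\eta$.

Every finitely supported prior therefore has Bayes error at most $3\delta/\eta+n\,e(B)$. By the minimax theorem, the rule in Step 4 of Algorithm 1 satisfies this bound uniformly over $\Theta'\times\mathcal F(1)$.

*Step 4: averaging.* Fix the true $\beta\in\Theta$ and $F\in\mathcal F(1)$. Given $B$, the vectors $Y_B$ and $Y_{B^c}$ are independent. The preceding bound thus applies conditionally on $(B,Y_B)$ whenever $B$ is regular and $\beta$ is accepted. By Lemmas 2 and 3(a), this event fails with probability at most $(3n+2)e^{-t}$.

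When $B$ is averaged out, $J$ contains each row independently with probability $\rho$. Hence $E\,e(B)\le e^{-t}$ by Lemma 2. The total error is at most
$$3\delta/\eta+(4n+2)e^{-t}\le3\delta/\eta+e^{-t/2},$$
which proves (4).

The argument used only that $U$ takes finitely many values and determines the support. It therefore also applies to support recovery. ∎

**Proof of Corollary 1.** Both minimax errors depend on $b$ and $\sigma$ only through $b/\sigma$, and both are nonincreasing in $b$. Fano's inequality for the vectors $be_1,\dots,be_p$ gives
$$\delta_G(1)\ge1-\frac{b^2\max_j\|X_j\|^2/2+\log2}{\log p}. \tag{12}$$
Thus $n\,b_G(\delta')^2\to\infty$. The threshold is finite by the Gaussian bound in the proof of Corollary 3.

Fix $\eta\in(0,1]$ and put $b=(1+\eta)b_G(\delta')$. For any finitely supported prior on $\Theta(b)$, Lemma 5 gives
$$H(U\mid G_{1+\eta})\le-2\eta^{-1}\log(1-\delta').$$
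The members of $\Theta(b)$ with a given sign vector form a convex set. By (C.2), $\|m^\alpha-m^{\alpha'}\|^2\ge\kappa nb^2$ for $\alpha\ne\alpha'$. By (10), $-\partial_\gamma H(U\mid G_\gamma)$ is therefore at least $\kappa nb^2/4$ times the Bayes error at $\gamma$.

That error is nonincreasing in $\gamma$. Integrating over $[1+\eta,(1+\eta)^2]$ shows that its value at the right endpoint is at most
$$\frac{-8\log(1-\delta')}{\eta^2\kappa nb^2}\to0,$$
uniformly over priors. By the minimax theorem and scaling, $\delta_G(1)\to0$ on $\Theta((1+\eta)b)$. By Theorem 1, $\delta_2(1)\to0$ on $\Theta((1+\eta)^2b)$.

Hence $b_2(\delta)\le(1+\eta)^3b_G(\delta')$ for large $n$. Exchanging $\delta$ and $\delta'$ gives
$$b_G(\delta')\le b_2(\delta')\le(1+\eta)^3b_G(\delta)\le(1+\eta)^3b_2(\delta).$$
Since $\eta$ is arbitrary, the ratio tends to one. ∎

**Proof of Corollary 2.** Put $b_0=\sqrt{2\log p/n}$ and fix $\nu\in(0,1)$. By (12), $b_G(\nu/2)\ge(1-\nu)b_0$ for large $n$.

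For the upper bound, take $b=(1+3\nu)b_0$ and Gaussian errors. For $|T|\le q$, let $\beta^T$ be the least squares fit on $T$, and put
$$f^T=\beta^T+X'(y-X\beta^T)/n.$$
Note that $f^T=\beta^T$ on $T$. Call $T$ *stable* if $|f_j^T|\ge(1+2\nu)b_0$ for $j\in T$ and $|f_j^T|\le(1+\nu)b_0$ for $j\notin T$.

The entries of $f^S-\beta$ are centred Gaussian with variance at most $(1+o(1))/n$. Use a union bound separately on $S$ and on its complement. Since $\log q=o(\log p)$, with probability tending to one, uniformly in $\beta$, the set $S$ is stable and $\beta^S$ has the correct signs.

Suppose $T$ and $T'$ are both stable, and let $v=\beta^T-\beta^{T'}$. Then
$$f^T-f^{T'}=(I-X'X/n)v.$$
By hypothesis, the restriction of this vector to $T\cup T'$ has norm $o(1)\|v\|$. By stability, its $j$th entry there has modulus at least $\nu|v_j|/(1+2\nu)$. For large $n$ this forces $v=0$, and hence $T=T'$.

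Selecting the stable set, with its fitted signs, therefore has vanishing error. Thus $b_G(\nu/2)\le(1+3\nu)b_0$ for large $n$. Apply Corollary 1 and let $\nu\downarrow0$. ∎

**Proof of Corollary 3.** Suppose two sign vectors differ in $m$ places. The corresponding sets of means $X\beta$ are convex and lie at distance at least $b\sqrt{\kappa nm}$. At Gaussian noise level $2$, a separating hyperplane tests between them with both errors at most $x^{2m}$, where
$$x=e^{-\kappa nb^2/64}\le1/(2p).$$
Select the sign vector that wins all its tests, if there is one. At most $(2p)^m$ sign vectors differ from the true one in $m$ places. Hence
$$\delta_G(2)\le\sum_{m\ge1}(2p)^mx^{2m}\le2x.$$
Apply Theorem 1 with $\eta=1$. ∎

**Proof of Theorem 2.** (i) The two estimators agree when $\hat S=S$, and $E\beta^\circ=\beta$. A difference of two orthogonal projections has norm at most one, so (C.2) gives $\|\hat\beta-\beta^\circ\|^2\le\|y\|^2/(\kappa n)$. By Cauchy–Schwarz,
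$$\|E\hat\beta-\beta\|^2\le\delta\,E\|y\|^2/(\kappa n).$$
Finally, $E\|y\|^2\le\|X\beta\|^2+n\sigma^2$.

(ii) When $\hat S=S$, we have $\|\Pi\hat\beta-\beta\|\le\|\beta^\circ-\beta\|$. Otherwise the error is at most $2M$. Since $\operatorname{Cov}(\epsilon)\preceq\sigma^2I_n$, we have $E\|\beta^\circ-\beta\|^2\le\sigma^2\operatorname{tr}[(X_S'X_S)^{-1}]$.

(iii) With probability tending to one, the statistic equals $v'\epsilon$, where $v=X_S(X_S'X_S)^{-1/2}a$ is a unit vector in $V$. By (5), $\|v\|_\infty\le\sqrt h\to0$. Lindeberg's theorem completes the proof. ∎
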